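# CONTEXT OR NOISE? SEPARATING ALGEBRAIC CONTEXTS FROM UNKNOWN GAUSSIAN NOISE FOR WORST-GROUP ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Without group annotations, a learner cannot observe which within-class feature variation is context and which is noise. We show that the two can be separated in polynomial time when the noise is Gaussian and the noise-free features lie on an unknown algebraic surface. The surface must have fixed degree, bounded size and coefficients, and a leading form whose positivity has a sum-of-squares certificate, as a well-conditioned ellipsoid does. One semidefinite program then recovers the noise covariance for every distribution of contexts on the surface. Suppose also that the noise is nondegenerate, that the training distribution covers the context set at a fixed polynomial degree, and that linear inequalities on this set have bounded sum-of-squares certificates of that degree. Binary task labels then suffice, in polynomial time, to estimate the worst-group accuracy of any linear head and to find a nearly optimal one. There may be infinitely many groups, including groups never seen in training. Examples include well-conditioned linear mixtures of dependent binary, categorical, periodic, and spherical attributes, each retaining some randomness given the others. If coverage holds only for affine functions, improving on complete suppression of the context is NP-hard under randomized reductions.

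## 1 INTRODUCTION

A classifier with high average accuracy can fail when a familiar object appears in an unfamiliar context. Worst-group accuracy (WGA) measures this failure by taking the lowest accuracy over combinations of label and context (Sagawa et al., 2020). Standard examples have one binary context, such as a land or water background. Real inputs carry several shortcuts at once (Li et al., 2023), and contexts such as position or lighting direction vary along curved sets. Most groups are then too rare to appear in the training data.

With group annotations, one can minimize the largest group loss or refit the last layer on balanced data (Sagawa et al., 2020; Kirichenko et al., 2023). Without them, JTT and AFR emphasize examples that a reference classifier finds difficult (Liu et al., 2021; Qiu et al., 2023), while GEORGE estimates groups by clustering (Sohoni et al., 2020). GEAR (Anonymous, 2027) computes a direction from easy to hard examples in each class and chooses between suppressing it and relearning along it. Its optimality guarantee concerns a Gaussian model with one binary context. It requires conditions on the reference classifier and a candidate that is already asymptotically optimal. That paper leaves open both the treatment of higher-dimensional or curved contexts and the choice of a reference from task labels.

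Equation (23) of Anonymous (2027) locates the difficulty. By Gaussian integration by parts, the expected easy-to-hard direction is a context term plus a multiple of $\Sigma w_{\mathrm{ref}}$, where $\Sigma$ is the noise covariance and $w_{\mathrm{ref}}$ is the reference head. The missing quantity is therefore $\Sigma$. The observed within-class covariance gives only its sum with the covariance of the context.

Known ways to split this sum restrict the context distribution or the noise. Moment methods handle a fixed number of Gaussian components (Lindsay, 1989; Moitra & Valiant, 2010). Separated components with a common covariance and sufficiently large weights can be learned in quasi-polynomial time (Buhai & Steurer, 2023), while general mixtures face statistical query lower bounds (Diakonikolas et al., 2017). Noisy independent component analysis allows unknown $\Sigma$ but needs independent sources (Arora et al., 2012; Belkin et al., 2013). Jaffe et al. (2018) allow dependent binary sources, with isotropic noise and generally exponential running time. Estimators for noisy quadrics and spheres assume isotropic noise or independent noise coordinates (Kukush et al., 2004; Capitao-Miniconi & Gassiat, 2023).

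We propose *Separating Context And Noise* (SCAN), which relies on the shape of the context set. A polynomial equation satisfied by the noise-free features becomes a differential equation satisfied by the observed distribution. We show that a convex relaxation of the search for this equation determines $\Sigma$. SCAN then bounds the effect of the worst context without enumerating groups or using a reference classifier.

We make three contributions.

- We recover an unknown Gaussian noise covariance in polynomial time for every latent distribution on a fixed-degree surface satisfying Assumption 1. No independence, separation, minimum weight, or bound on the number of components is needed. To our knowledge, this is new even for ellipsoids. It also gives a polynomial-time algorithm for noisy source separation with nondegenerate, dependent binary sources.
- Under additional coverage and certificate conditions, we estimate and optimize the WGA of linear heads from task labels alone. This includes curved contexts that span every feature direction, for which complete suppression leaves no information.
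- We show that weakening coverage from degree two to degree one makes it NP-hard to beat complete suppression, even when polynomially many examples determine a much better head.

Section 2 describes SCAN, and Section 3 gives contexts to which it applies. Section 4 states the guarantees, and Section 5 discusses their limits. Implementation details and all proofs are in the appendices.

## 2 SCAN: GEOMETRY SEPARATES CONTEXT FROM NOISE

SCAN first estimates the noise covariance of each class. It then removes the noise from the empirical moments to bound the worst score over contexts. Finally, it fits the head with the best bound.

**Model and objective.** Let $Y\in\{-1,+1\}$ be the task label and $Z\in\mathbb R^d$ the output of a fixed feature extractor. Conditional on $Y=y$,

$$Z=X+\xi,\qquad X\in K_y,\qquad \xi\sim\mathcal N(0,\Sigma_y),\qquad \xi\perp\!\!\!\perp X. \tag{1}$$

The compact set $K_y$ contains the noise-free features of class $y$ in all possible contexts. A group is a pair $(y,x)$ with $x\in K_y$, and its features have law $\mathcal N(x,\Sigma_y)$. The training law of $X$ need not have full support on $K_y$. The model of Anonymous (2027) is the case $K_y=\{(y\mu,\nu),(y\mu,-\nu)\}$ with block-diagonal noise.

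Write $h_y(w)=\min_{x\in K_y}w^\top x$ and $\|w\|_\Sigma^2=w^\top\Sigma w$, and let $\Phi$ be the standard normal distribution function. A head $f(z)=w^\top z+b$ with $w\ne0$ predicts $\operatorname{sign}f(z)$ and has

$$\mathrm{WGA}(f)=\min_{y}\ \Phi\!\left(\frac{h_y(yw)+yb}{\|w\|_{\Sigma_y}}\right). \tag{2}$$

The learner receives $n$ independent examples from each class. It knows two fixed integers $r,k\ge1$ and a bound $B\ge2$. It does not know $K_y$, $\Sigma_y$, or the law of $X$.

We use $|x|$ for Euclidean length, $\|S\|$ for the operator norm of a matrix, and $\|q\|$ for the Euclidean norm of the coefficients of a polynomial. The vector $v_k(x)$ lists the monomials of degree at most $k$. Steps 1 and 2 treat each class separately, and $\widehat{\mathbb E}$ denotes the within-class sample average.

### 2.1 Step 1: Estimate the noise covariance

**Assumption 1 (Algebraic context).** *For each $y$, the set $K_y$ lies in the ball $\{|x|\le B\}$, and $\|\Sigma_y\|\le B$. Some polynomial $g_y$ of degree $2r$, with $\|g_y\|\le B$, vanishes on $K_y$. Its degree-$2r$ part equals $|x|^{2r}$ plus a sum of squares.*

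For $r=1$, the context set is an arbitrary subset of an ellipsoid. Larger $r$ allows, for example, a union of $r$ ellipsoids. We may take $r$ to be a power of two, after multiplying $g_y$ by a power of $|x|^2$ and enlarging $B$ polynomially.

Drop the class index. Gaussian noise turns the equation $g(X)=0$ into

$$\mathbb E\big[\big(g(x-\Sigma\partial)\varphi\big)(Z)\big]=0\qquad\text{for every polynomial }\varphi, \tag{3}$$

where $\partial$ is the gradient operator. This is nonlinear in the unknown pair $(g,\Sigma)$, so we relax it.

For a polynomial $a(x,p)=\sum a_{\alpha\beta}x^\alpha p^\beta$ of total degree at most $2r$ in $2d$ variables, define $\mathrm{Op}(a)\varphi=\sum a_{\alpha\beta}x^\alpha\partial^\beta\varphi$. Let $a_{\mathrm{top}}$ be the part of $a$ of total degree $2r$. SCAN solves

$$\begin{aligned}\min_{a,S}\quad&\max_{|\gamma|\le4r^2}\Big|\widehat{\mathbb E}\big[(\mathrm{Op}(a)x^\gamma)(Z)\big]\Big|\\ \text{subject to}\quad&a_{\mathrm{top}}(x,p)\ge|x-Sp|^{2r},\qquad 0\preceq S\preceq BI,\qquad\|a\|\le R.\end{aligned} \tag{4}$$

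Here $R$ is a sufficiently large polynomial in $dB$. The first constraint is enforced for all $(x,p)$ by the semidefinite conditions in Appendix A.1. The resulting matrix $S_y$ estimates $\Sigma_y$.

### 2.2 Step 2: Bound the worst context

To say anything about an unseen context, we must relate it to the training distribution.

**Assumption 2 (Coverage).** *For each $y$ and every polynomial $q$ of degree at most $2k$,*

$$\max_{x\in K_y}|q(x)|\le B\,\mathbb E[q(X)^2\mid Y=y]^{1/2}.$$

This is a bound on the Christoffel function of the training law (Pauwels et al., 2021). It can hold with polynomial $B$ even when every individual context has probability zero.

For a symmetric matrix $S$, let $H_S=\exp(\frac12\partial^\top S\partial)$. On polynomials this is a finite sum, and $H_{-S}$ removes Gaussian noise of covariance $S$ from moments. For a small $\tau>0$, set

$$\widehat M_y=\widehat{\mathbb E}\big[\big(H_{-S_y}(v_{2k}v_{2k}^\top)\big)(Z)\big],\qquad \|q\|_y^2=q^\top(\widehat M_y+2\tau I)q,$$

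where $q$ is identified with its coefficient vector. Our lower bound on $h_y(w)$ is

$$\widehat h_y(w)=\sup_{t\in\mathbb R,\ P\succeq0}\Big\{t-B\,\big\|w^\top x-t-v_k^\top Pv_k\big\|_y\Big\}. \tag{5}$$

Equation (5) seeks a sum of squares that nearly equals $w^\top x-t$ on the noise-free training features. It adapts theta-body relaxations (Gouveia et al., 2010) and their sample-based form (Cifuentes & Parrilo, 2017) to noisy observations.

Call a head with $|w|=1$ *certifiable* if, for each $y$, there is $P_y\succeq0$ with $\operatorname{tr}P_y\le B$ and

$$yw^\top x-h_y(yw)=v_k(x)^\top P_yv_k(x)\qquad\text{for all }x\in K_y. \tag{6}$$

Positive multiples of such heads are also called certifiable. A head *completely suppresses* the context if its score is constant on each $K_y$. Every such head is certifiable, with $P_y=0$.

**Assumption 3 (Certificates).** *Every head is certifiable.*

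### 2.3 Step 3: Select a head

The validation score of a head is

$$\widehat{\mathrm{WGA}}(f)=\min_y\ \Phi\!\left(\frac{\widehat h_y(yw)+yb}{\|w\|_{S_y}}\right). \tag{7}$$

Each $\widehat h_y$ is concave and positively homogeneous. As in the minimax probability machine (Lanckriet et al., 2002), we can eliminate the intercept and solve one convex program:

$$\max_w\ \widehat h_{+}(w)+\widehat h_{-}(-w)\qquad\text{subject to}\qquad\|w\|_{S_+}+\|w\|_{S_-}\le1. \tag{8}$$

Let $\ell_+,\ell_-$ be the two objective terms attained by the computed solution, and let $\sigma_\pm=\|w\|_{S_\pm}$. If $\ell_++\ell_->0$, SCAN returns $w$ with

$$b=\frac{\sigma_+\ell_--\sigma_-\ell_+}{\sigma_++\sigma_-}. \tag{9}$$

Otherwise it predicts by a fair coin, which has WGA $1/2$.

## 3 WHICH CONTEXTS ARE COVERED?

Consider attributes $E_1,\dots,E_m$, each ranging over one of the following sets. Their types and dimensions may differ and are unknown to the learner.

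- **Binary and spherical attributes.** The unit sphere in $\mathbb R^j$. The case $j=1$ is a binary attribute.
- **Categorical and sparse attributes.** The vectors in $\{0,1\}^j$ with exactly $s\ge1$ ones.
- **Periodic attributes.** The curve $(\cos t,\sin t,\dots,\cos jt,\sin jt)$, which describes cyclic shifts of a band-limited pattern.
- **Orthogonal transformations.** The $j\times j$ orthogonal matrices.
- **Ordinal attributes.** The set $\{0,\dots,j\}$, with $j$ bounded by a fixed constant.

Each set has a natural uniform law, invariant under a transitive group of symmetries.

**Proposition 3.1 (Dependent attributes).** *Let $X=\mu_y+A_yE$ in class $y$, where $E=(E_1,\dots,E_m)$, and let $K_y$ be the image of the full product of the attribute sets. Suppose that $A_y$ has full column rank and singular values in $[1/\kappa,\kappa]$, and that $|\mu_y|,\|\Sigma_y\|\le\kappa$. Suppose also that the law of each attribute, given $Y$ and all other attributes, is at least $\rho>0$ times its uniform law. Then Assumptions 1–3 hold with $B=\operatorname{poly}(d,\kappa,1/\rho)$. One can take $r=k=1$ if there are no ordinal attributes. Otherwise $r$ and $k$ depend only on the largest number of ordinal levels.*

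Appendix B.4 proves the proposition. The model of Anonymous (2027), with agreement probability $p$, has one binary attribute and $\rho=1-p$.

Complete suppression can be suboptimal in these models. For example, take $X=(Y\mu,\,Y\theta+E)$ with scalar $\mu>0$, binary $E$, and identity noise. A head $(u,v)$ with zero intercept has worst normalized margin

$$\frac{u\mu+v\theta-|v|}{\sqrt{u^2+v^2}},$$

and a nonzero intercept only lowers it. By Cauchy–Schwarz, an optimal head is $(\mu,\operatorname{sign}(\theta)\max\{|\theta|-1,0\})$. The context direction should thus be suppressed exactly when $|\theta|\le1$. If $A_y$ is square, no nonconstant head suppresses the context at all, although the best WGA can be arbitrarily close to one.

## 4 WHEN TASK LABELS SUFFICE

Throughout, $\varepsilon,\delta\in(0,1)$, and "polynomial" means polynomial in $d$, $B$, $1/\varepsilon$, and $1/\delta$ for fixed $r$ and $k$. We begin with the noise covariance.

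**Theorem 4.1 (Separating context from noise).** *Under model (1) and Assumption 1, for every law of $X$ on $K_y$, Step 1 uses polynomially many examples and polynomial time and returns*

$$\|S_y-\Sigma_y\|\le\varepsilon$$

*with probability at least $1-\delta$. For $r=1$, it uses only moments of order at most six, and $n=\operatorname{poly}(d,B)\,\varepsilon^{-12}\delta^{-1}$ suffices.*

The proof, in Appendix B.2, tests the fitted differential equation against powers of $g$. On the surface $g=0$, only the highest derivatives contribute. The constraint in Eq. (4) makes their contribution nonnegative and large enough to control the covariance error along the normal. Repeating the test with derivatives of $g$ handles singular points and concentrated distributions.

Boundedness of $X$ alone would not suffice. The law $\mathcal N(0,1+\varepsilon)$ is within total variation $2e^{-1/(2\varepsilon)}$ of unit Gaussian noise added to $\mathcal N(0,\varepsilon)$ conditioned on $[-1,1]$. Distinguishing these two noise variances takes exponentially many examples in $1/\varepsilon$.

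We next turn to robustness.

**Theorem 4.2 (Worst-group accuracy from task labels).** *Suppose model (1) satisfies Assumptions 1 and 2, and $\Sigma_y\succeq I/B$. With polynomially many examples and polynomial time, SCAN returns a classifier $\widehat f$ such that, with probability at least $1-\delta$:*

1. *every head satisfies $\widehat{\mathrm{WGA}}(f)\le\mathrm{WGA}(f)+\varepsilon$;*
2. *every certifiable head satisfies $\widehat{\mathrm{WGA}}(f)\ge\mathrm{WGA}(f)-\varepsilon$ and $\mathrm{WGA}(\widehat f)\ge\mathrm{WGA}(f)-\varepsilon$.*

*In particular, if Assumption 3 also holds, then*

$$\sup_f\big|\widehat{\mathrm{WGA}}(f)-\mathrm{WGA}(f)\big|\le\varepsilon,\qquad \mathrm{WGA}(\widehat f)\ge\sup_f\mathrm{WGA}(f)-\varepsilon, \tag{10}$$

*where both suprema range over all linear heads.*

Appendix B.3 gives the proof. Even without Assumption 3, SCAN is within $\varepsilon$ of every head that completely suppresses the context. With Assumption 3, Eq. (7) also selects among any suppression and relearning heads on the same features with regret at most $2\varepsilon$. The bound is uniform, so those heads may be fitted on the same data.

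Theorem 4.1 also allows the attribute directions themselves to be recovered.

**Corollary 4.3 (Noisy source separation without independence).** *Let $Z=\mu+AE+\xi$, where $E\in\{-1,+1\}^m$ and $\xi\sim\mathcal N(0,\Sigma)$ is independent of $E$. Suppose that $|\mu|,\|\Sigma\|\le B$ and that $A$ has full column rank with singular values in $[1/B,B]$. Suppose also that $\mathbb E\,q(E)^2\ge\|q\|^2/B$ for every multilinear $q$ of degree at most two. Then polynomially many examples and polynomial time suffice to recover $m$, and to recover $\Sigma$ and $A$ within $\varepsilon$, with probability at least $1-\delta$. The columns of $A$ are recovered up to order and sign.*

The proof is in Appendix B.5. The corollary retains the unknown covariance and polynomial running time of Arora et al. (2012) while allowing dependent sources, as Jaffe et al. (2018) do under different nondegeneracy conditions.

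Finally, one might hope that it is enough for the training contexts to span the right affine space. The next result shows a computational obstruction.

**Proposition 4.4 (Suppression can be the computational limit).** *There is a family of instances of model (1), with $B=\operatorname{poly}(d)$ and $\Sigma_y\succeq I/B$, that satisfies Assumptions 1 and 3 with $r=k=1$ and satisfies the inequality in Assumption 2 for affine $q$. On this family:*

1. *a fixed head that completely suppresses the context has WGA $\Phi(1)\approx0.841$;*
2. *a computationally unbounded learner finds a head with WGA at least $\Phi(3)\approx0.999$ from $\operatorname{poly}(d)$ examples, with probability at least $2/3$;*
3. *unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner returns a head with WGA greater than $\Phi(1)$ with probability at least $2/3$ on every instance.*

Appendix B.6 gives the reduction. Zhou et al. (2026) obtain a different barrier, for finding an invariant subspace under a sparse-recovery hardness hypothesis. In Proposition 4.4 the invariant head is known, and the hard problem is to improve on it.

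## 5 DISCUSSION

Whether a feature direction should be suppressed depends on how much of its variation is context and how much is noise. In model (1), a polynomial equation as in Assumption 1 makes this split efficiently learnable, even though the equation is unknown. With coverage and certificates, the best linear head then follows from convex optimization.

The analysis is limited to binary labels, linear heads, and Gaussian noise with one covariance per class. It treats all variation in $X$ as context. The polynomial bounds are large, and our proof gives an exponent of order $(2r)^{O(r)}$. Some growth with $r$ should be expected, since Assumption 1 covers arbitrary bounded sets of $r$ points, including the collinear centers used by Diakonikolas et al. (2017). We have not evaluated SCAN on learned features. Sharp exponents and tolerance to a constant amount of model error remain open.

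## A IMPLEMENTATION DETAILS

### A.1 Semidefinite form of Step 1

Recall that $r$ is a power of two. For $j\in\{1,2,4,\dots,r\}$, let $z_j$ list the monomials of degree exactly $j$ in $(x,p)$. Introduce a symmetric matrix $G_j$ and the form $F_j=z_j^\top G_jz_j$. Write $F_j=c_j^\top z_{2j}$, so that $c_j$ is linear in $G_j$. We replace the first constraint of Eq. (4) by

$$G_1\succeq[\,I\ \ {-S}\,]^\top[\,I\ \ {-S}\,],\qquad G_{2j}\succeq c_jc_j^\top\ \ (j<r),\qquad a_{\mathrm{top}}=F_r,\qquad\|G_j\|\le R. \tag{11}$$

Schur complements turn these inequalities into linear matrix inequalities. They give $F_1\ge|x-Sp|^2$ and $F_{2j}\ge F_j^2$, and hence $a_{\mathrm{top}}\ge|x-Sp|^{2r}$.

Conversely, suppose that $a_{\mathrm{top}}-|x-Sp|^{2r}$ is a sum of squares. Take equality in the first two conditions of Eq. (11), and then add a positive semidefinite Gram matrix of that difference to $G_r$. This gives a feasible point. By Eq. (13) below, the norm bounds hold for a polynomial $R$ whenever $\|a\|$ is polynomially bounded.

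### A.2 Running time

All programs have polynomially many variables and constraints. The feasible set of Step 1 is bounded. For large enough $R$, it contains a ball of inverse-polynomial radius around a point with $S=BI/2$ and each $G_j$ a large multiple of the identity. Programs (5) and (8) are solved jointly over their auxiliary variables $(t,P)$. They have explicit interior points, and Appendix B.3 shows that their variables can be restricted to a ball of polynomial radius. The ellipsoid method therefore gives feasible solutions with any inverse-polynomial additive error in polynomial time.

## B PROOFS OF THE MAIN RESULTS

### B.1 Common setup and preliminary results

We work within one class and omit its index. Write $U\lesssim V$ if $U\le(dB)^CV$ for a constant $C$ depending only on $r$ and $k$. All polynomials below have degree bounded in terms of $r$ and $k$, so they lie in spaces of dimension $\lesssim1$. In particular,

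$$\|qq'\|\lesssim\|q\|\|q'\|,\qquad\|\partial_iq\|\lesssim\|q\|,\qquad\sup_{|x|\le B}|q(x)|\lesssim\|q\|.$$

**Gaussian smoothing.** The operator $H_S$ preserves degree and has inverse $H_{-S}$. For $\|S\|,\|S'\|\le B$, its finite series gives $\|H_Sq\|\lesssim\|q\|$ and $\|(H_S-H_{S'})q\|\lesssim\|S-S'\|\|q\|$. The Gaussian moment formula gives $(H_\Sigma q)(x)=\mathbb E\,q(x+\xi)$, and therefore

$$\mathbb E\,q(Z)=\mathbb E\,(H_\Sigma q)(X). \tag{12}$$

For a standard Gaussian vector $W$, the Hermite coefficients of $q$ are the monomial coefficients of $H_Iq$. Thus $\|q\|^2\lesssim\|H_Iq\|^2\le\mathbb E\,q(W)^2$. Applying this to each square in a spectral decomposition of $P\succeq0$ gives, for any vector $v$ of distinct monomials of bounded degree,

$$\operatorname{tr}P\lesssim\mathbb E\,(v^\top Pv)(W)\lesssim\|v^\top Pv\|. \tag{13}$$

**Lemma B.1 (Noise shears the leading form).** *Let $S$ be symmetric with $\|S\|\le B$, and let $a$ have degree at most $2r$. Then $H_S\mathrm{Op}(a)H_{-S}=\mathrm{Op}(a^S)$ for a polynomial $a^S$ of degree at most $2r$, with*

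$$\|a^S\|\lesssim\|a\|,\qquad a^S_{\mathrm{top}}(x,p)=a_{\mathrm{top}}(x+Sp,p).$$

*Proof.* The commutator of $\frac12\partial^\top S\partial$ with multiplication by $x_i$ is $(S\partial)_i$, which commutes with all derivatives. Hence

$$H_Sx_iH_{-S}=x_i+(S\partial)_i,\qquad H_S\partial_iH_{-S}=\partial_i.$$

Conjugation therefore sends $x^\alpha\partial^\beta$ to $(x+S\partial)^\alpha\partial^\beta$. Expand this product and move derivatives to the right using $\partial_ix_j=x_j\partial_i+\mathbf 1\{i=j\}$. Each extra term has total degree lower by at least two, which proves the formula for the leading form. There are $\lesssim1$ terms, each with coefficient $\lesssim1$. □

**Empirical moments.** Each monomial of $Z$ of bounded degree has variance $\lesssim1$. By Chebyshev's inequality and a union bound,

$$n\ge(dB)^C\eta^{-2}\delta^{-1} \tag{14}$$

examples per class estimate all moments of order at most $\max\{4r^2+2r,4k\}$ within $\eta\in(0,1)$, with probability at least $1-\delta$. We work on this event.

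### B.2 Proof of Theorem 4.1: Separating context from noise

**Step 1: the true covariance is feasible.** Regard $g$ as a polynomial in $(x,p)$ that does not depend on $p$, and put $a^\star=g^{-\Sigma}$. Then $\mathrm{Op}(a^\star)=H_{-\Sigma}\,g\,H_\Sigma$, which is the operator in Eq. (3). By Lemma B.1,

$$\|a^\star\|\lesssim1,\qquad a^\star_{\mathrm{top}}(x,p)=g_{\mathrm{top}}(x-\Sigma p).$$

Assumption 1 makes $a^\star_{\mathrm{top}}-|x-\Sigma p|^{2r}$ a sum of squares. By Appendix A.1, $(a^\star,\Sigma)$ is feasible for a suitable $R\lesssim1$. Equation (12) gives

$$\mathbb E\,(\mathrm{Op}(a^\star)\varphi)(Z)=\mathbb E\big[g(X)(H_\Sigma\varphi)(X)\big]=0.$$

Its empirical objective is therefore $\lesssim\eta$.

Let $(a,S)$ be any feasible solution within $\eta$ of the optimum. Its empirical objective is also $\lesssim\eta$. Since $\|a\|\le R$, replacing empirical moments by population moments changes that objective by $\lesssim\eta$. Consequently,

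$$|\mathbb E\,(\mathrm{Op}(a)\varphi)(Z)|\lesssim\eta\|\varphi\|\qquad\text{whenever }\deg\varphi\le4r^2.$$

Apply this to $H_{-\Sigma}\varphi$ and use Eq. (12). With $\widetilde a=a^\Sigma$, we obtain

$$|\mathbb E\,(\mathrm{Op}(\widetilde a)\varphi)(X)|\lesssim\eta\|\varphi\|\qquad\text{whenever }\deg\varphi\le4r^2. \tag{15}$$

**Step 2: isolate the highest derivatives.** Put $\Delta=\Sigma-S$. Since $\widetilde a$ has total degree at most $2r$, its derivatives of order $2r$ have constant coefficients. These are the coefficients of

$$\widetilde a_{\mathrm{top}}(0,p)=a_{\mathrm{top}}(\Sigma p,p)\ge|\Delta p|^{2r}. \tag{16}$$

Let $u$ be a polynomial with $\deg u\le2r$ and $\|u\|\lesssim1$. If $|\beta|<2r$, every term in the product-rule expansion of $\partial^\beta(u^{2r})$ retains an undifferentiated factor $u$. If $|\beta|=2r$, the only terms without such a factor differentiate each copy of $u$ once. They sum to $(2r)!\,(\nabla u)^\beta$. Hence

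$$\mathrm{Op}(\widetilde a)(u^{2r})=(2r)!\,\widetilde a_{\mathrm{top}}(0,\nabla u)+uQ,\qquad\|Q\|\lesssim1,$$

for some polynomial $Q$. This is the classical calculation behind characteristic surfaces (Hörmander, 1983). Because $|Q|\lesssim1$ on $K$, Eqs. (15) and (16) give

$$\mathbb E\,|\Delta\nabla u(X)|^{2r}\lesssim\eta+\mathbb E\,|u(X)|. \tag{17}$$

**Step 3: differentiate until a constant remains.** Let $\lambda=\|\Delta\|$, and let $e$ be a unit eigenvector of $\Delta$ with eigenvalue $\pm\lambda$. Then $|\Delta p|\ge\lambda|e^\top p|$ for all $p$. For $0\le j\le2r$, define

$$u_j=(e^\top\partial)^jg,\qquad s_j=\mathbb E\,|u_j(X)|.$$

We have $s_0=0$ because $g$ vanishes on $K$. We also have $s_{2r}=(2r)!\,g_{\mathrm{top}}(e)\ge1$. Equation (17) and Jensen's inequality give

$$(\lambda s_{j+1})^{2r}\lesssim\eta+s_j,\qquad0\le j<2r. \tag{18}$$

Suppose that $\lambda>\varepsilon$. Then $s_{j+1}\le L(\eta+s_j)^{1/(2r)}$ for some $L=(dB)^C/\varepsilon\ge1$. We claim that

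$$s_j\le4L^2\eta^{(2r)^{-j}}.$$

This holds for $j=0$. If it holds for $j$, then $\eta+s_j\le5L^2\eta^{(2r)^{-j}}$. Since $L(5L^2)^{1/(2r)}\le4L^2$, it also holds for $j+1$.

Choosing $\eta<(4L^2)^{-(2r)^{2r}}$ now gives $s_{2r}<1$, a contradiction. Thus $\lambda\le\varepsilon$. For fixed $r$, this choice of $\eta$ is inverse polynomial, so Eq. (14) and Appendix A.2 give the stated complexity.

For $r=1$, Eq. (18) gives $\lambda^2s_1^2\lesssim\eta$ and $\lambda^2\lesssim\eta+s_1$. As $\lambda\le B$,

$$\lambda^6\lesssim\lambda^2\eta^2+\lambda^2s_1^2\lesssim\eta.$$

Taking $\eta=\varepsilon^6/(dB)^C$ in Eq. (14) proves the last assertion. □

### B.3 Proof of Theorem 4.2: Worst-group accuracy from task labels

**Step 1: estimate the noise-free moments.** Let $M=\mathbb E[v_{2k}(X)v_{2k}(X)^\top]$. Equation (12) and the bounds on $H_S$ give

$$\|\widehat M-M\|\lesssim\|S-\Sigma\|+\eta. \tag{19}$$

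By Theorem 4.1, for any inverse-polynomial $\tau\le1/(2B)$, polynomially many examples ensure $\|S-\Sigma\|\le\tau$ and $\|\widehat M-M\|\le\tau$ in both classes. Every $q$ of degree at most $2k$ then satisfies

$$\mathbb E\,q(X)^2+\tau\|q\|^2\ \le\ \|q\|_y^2\ \le\ \mathbb E\,q(X)^2+3\tau\|q\|^2. \tag{20}$$

**Step 2: compare $\widehat h$ with $h$.** Fix $w$, $t$, and $P\succeq0$, and put $q=w^\top x-t-v_k^\top Pv_k$. Assumption 2 and Eq. (20) give, for every $x\in K_y$,

$$w^\top x\ge t+q(x)\ge t-B\|q\|_y.$$

Therefore

$$\widehat h_y(w)\le h_y(w)\qquad\text{for every }w. \tag{21}$$

Now take a certifiable head with $|w|=1$. In Eq. (5) for the direction $yw$, choose $t=h_y(yw)$ and the matrix $P_y$ from Eq. (6). The residual $q$ vanishes on $K_y$. It has $\|q\|\lesssim1$, since $|t|\le B$ and $\operatorname{tr}P_y\le B$. Equation (20) gives

$$0\le h_y(yw)-\widehat h_y(yw)\lesssim\sqrt\tau. \tag{22}$$

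**Step 3: pass to accuracies.** Rescale the head so that $|w|=1$. Then

$$\|w\|_{\Sigma_y}\ge B^{-1/2},\qquad 1-B\tau\le\frac{\|w\|_{S_y}^2}{\|w\|_{\Sigma_y}^2}\le1+B\tau.$$

The function $\Phi$ is increasing and 1-Lipschitz. Also, $|\Phi(ct)-\Phi(t)|\le|\log c|$ for all $t$ and $c>0$, because $|t\Phi'(t)|\le1$. Choose $\tau=\varepsilon^2/(dB)^C$ with $C$ large. Equations (21) and (22) then imply, uniformly in $w$ and $b$,

$$\begin{aligned}\widehat{\mathrm{WGA}}(f)&\le\mathrm{WGA}(f)+\varepsilon/3&&\text{for every head},\\ \widehat{\mathrm{WGA}}(f)&\ge\mathrm{WGA}(f)-\varepsilon/3&&\text{for every certifiable head}.\end{aligned} \tag{23}$$

**Step 4: analyze the selected classifier.** Let $T\ge0$ be the value of program (8). The smaller of two ratios with positive denominators is at most the ratio of their sums. By homogeneity, every head satisfies

$$\min_y\frac{\widehat h_y(yw)+yb}{\|w\|_{S_y}}\le\frac{\widehat h_+(w)+\widehat h_-(-w)}{\|w\|_{S_+}+\|w\|_{S_-}}\le T.$$

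Equation (23) thus gives $\mathrm{WGA}(f)\le\Phi(T)+\varepsilon/3$ for every certifiable $f$.

Solve program (8) within $\varepsilon/3$. If $\ell_++\ell_->0$, then $w\neq0$ by Eq. (21), and the intercept in Eq. (9) gives

$$\frac{\ell_++b}{\sigma_+}=\frac{\ell_--b}{\sigma_-}=\frac{\ell_++\ell_-}{\sigma_++\sigma_-}\ge T-\varepsilon/3.$$

Since $\ell_y\le\widehat h_y(yw)$, Eq. (23) yields $\mathrm{WGA}(\widehat f)\ge\Phi(T)-2\varepsilon/3$. If $\ell_++\ell_-\le0$, then $T\le\varepsilon/3$ and the fair coin satisfies the same bound. This proves both accuracy claims.

**Step 5: bound the program variables.** In program (8), $|w|\lesssim1$ because $S_y\succeq I/(2B)$. In Eq. (5), it suffices to consider pairs $(t,P)$ that do at least as well as $(0,0)$, so their objective is at least $-(dB)^C$. Taking expectations in the definition of $q$ gives $t\le B|w|+\|q\|_y$. The objective is therefore at most $B|w|-(B-1)\|q\|_y$.

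It follows that $\|q\|_y\lesssim1$ and $|t|\lesssim1$. Equations (20) and (13) then give $\operatorname{tr}P\lesssim\tau^{-1/2}$. These are the bounds needed in Appendix A.2. □

### B.4 Proof of Proposition 3.1: Dependent attributes

Here "polynomial" refers to $d$, $\kappa$, and $1/\rho$. If the largest ordinal set is $\{0,\dots,j_0\}$ with $j_0\ge1$, take $k=j_0$ and a power of two $r$ with $2r\ge j_0+1$. Otherwise take $r=k=1$.

**Step 1: construct the equation.** Each of the first four attribute sets lies on a sphere $|e|^2=c$, so $(|e|^2-c)^r$ vanishes on it. On $\{0,\dots,j\}$, use $e^{2r-j-1}\prod_{l=0}^j(e-l)$. Each polynomial has leading form $|e|^{2r}$.

Complete $A_y$ to an invertible matrix $L$ by appending an orthonormal basis of the complement of its range. Treat the added coordinates as one more block, fixed at zero, with equation $|e|^{2r}=0$. The sum of these $m'=m+1$ polynomials vanishes on the product set and has leading form $\sum_i|e_i|^{2r}$.

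Write $F\succeq G$ when $F-G$ is a sum of squares. We have $m'\sum_it_i^2-(\sum_it_i)^2=\sum_{i<l}(t_i-t_l)^2$. Moreover, $F\succeq G\succeq0$ implies $F^2\succeq G^2$. Induction over powers of two gives

$$(m')^{r-1}\sum_i|e_i|^{2r}\succeq|e|^{2r}.$$

Substitute $e=L^{-1}(x-\mu_y)$ and use $\kappa^2|L^{-1}x|^2\succeq|x|^2$. After multiplication by $\kappa^{2r}(m')^{r-1}$, the sum satisfies Assumption 1 with polynomial $B$.

**Step 2: construct certificates.** A linear function is minimized separately on each factor of a product, and affine substitution preserves degrees. It therefore suffices to give a certificate for $w^\top e-\min_{e'}w^\top e'$ on each attribute set, with $|w|=1$.

- On a sphere, use $\frac12|e+w|^2$.
- On binary vectors with $s$ ones, let $\theta$ be the $s$-th smallest entry of $w$. Use $\sum_{w_i>\theta}(w_i-\theta)e_i^2+\sum_{w_i<\theta}(\theta-w_i)(1-e_i)^2$.
- On the periodic curve, the function is a nonnegative trigonometric polynomial of degree at most $j$. By the Fejér–Riesz theorem, it equals $|\sum_{l=0}^jc_l\exp(\mathrm ilt)|^2$. The real and imaginary parts of the sum are affine in the curve's coordinates. The quantity $\sum_l|c_l|^2$ is the mean of the function, which is at most $\sqrt j$.
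- On orthogonal matrices $O$, take a singular value decomposition $w=\sum_i\sigma_ia_ib_i^\top$ and use $\frac12\sum_i\sigma_i|Ob_i+a_i|^2$.
- On $\{0,\dots,j\}$, use $\sum_l(wl-\min_{l'}wl')\,L_l(e)^2$, where $L_l$ are the Lagrange interpolation polynomials.

All these certificates have polynomial trace, which proves Assumption 3.

**Step 3: verify coverage.** Let $\mathcal V_i$ consist of the polynomials of degree at most $2k$ restricted to the $i$-th attribute set. For an ordinal attribute, let it contain all functions. Each $\mathcal V_i$ has polynomial dimension and is invariant under a transitive group preserving the uniform law. The sum of squares of an orthonormal basis is invariant, so it equals $\dim\mathcal V_i$ everywhere. By Cauchy–Schwarz,

$$\|u\|_\infty\le\sqrt{\dim\mathcal V}\,\|u\|_2\qquad(u\in\mathcal V) \tag{24}$$

for $\mathcal V=\mathcal V_i$ and for tensor products of these spaces. Here $\|\cdot\|_2$ uses the uniform law.

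Express a polynomial $q$ of degree at most $2k$ as a function of $E$. Take its Hoeffding decomposition $q=\sum_{|J|\le2k}q_J$ under the uniform product law. Each $q_J\in\bigotimes_{i\in J}\mathcal V_i$ has mean zero in each of its arguments.

Given the attributes outside $J$, the law of $E_J$ is at least $\rho^{|J|}$ times uniform. This follows by revealing its coordinates one at a time and averaging the assumed conditional bound. With the outside attributes fixed, the orthogonal projection of $q$ onto functions with mean zero in every argument in $J$ is $\sum_{J'\supseteq J}q_{J'}$. Therefore

$$\|q_J\|_2\le\rho^{-|J|/2}\,\mathbb E[q^2]^{1/2}+\sum_{J'\supsetneq J}\|q_{J'}\|_\infty.$$

Apply this inequality and Eq. (24) downward from $|J|=2k$. There are $2k+1$ levels and polynomially many sets at each level. Thus $\sum_J\|q_J\|_\infty$ is at most a polynomial times $\mathbb E[q^2]^{1/2}$, proving Assumption 2. □

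### B.5 Proof of Corollary 4.3: Noisy source separation without independence

Step 1 of Appendix B.4 does not use the law of $E$. Hence Assumption 1 holds with $r=1$ and a polynomially larger $B$. Theorem 4.1 and Eq. (19) provide $\Sigma$ and the first four moments of $X=\mu+AE$ to any inverse-polynomial accuracy. What remains is a noise-free decomposition in the spirit of van der Veen (1997) and Kueng & Tropp (2021). We first describe it with exact moments.

**Step 1: find the vanishing quadratics.** The assumption on $E$ gives $\operatorname{Cov}(E)\succeq I/B$. Thus $\operatorname{Cov}(X)$ has rank $m$, and its nonzero eigenvalues are at least $B^{-3}$. This identifies $m$ and the range of $A$. In orthonormal coordinates $x\in\mathbb R^m$ on that range, $E_j=a_j^\top x+b_j$. The matrix with rows $a_j^\top$ is the inverse of $A$ in these coordinates.

Every quadratic has a unique expression

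$$\sum_j\lambda_j\big((a_j^\top x+b_j)^2-1\big)+q(E),$$

with $q$ multilinear. This change of coefficients is polynomially conditioned. Hence the kernel $\mathcal K$ of $\mathbb E[v_2v_2^\top]$ is spanned by the $m$ displayed quadratics, and all other eigenvalues are at least inverse polynomial. The quadratic parts of its elements form $\mathcal S=\operatorname{span}\{a_ja_j^\top\}$.

**Step 2: diagonalize.** Maximize $\lambda_{\min}(W)$ over $W\in\mathcal S$ with Frobenius norm at most one. The optimum is at least inverse polynomial, as a multiple of $\sum_ja_ja_j^\top$ shows. Thus $W=\sum_j\lambda_ja_ja_j^\top$ with all $\lambda_j>0$, and the vectors $o_j=\sqrt{\lambda_j}W^{-1/2}a_j$ are orthonormal.

A standard Gaussian element of $W^{-1/2}\mathcal SW^{-1/2}$ is $\sum_j\gamma_jo_jo_j^\top$ with independent standard normal $\gamma_j$. With probability at least $1-\delta/2$, all its eigenvalue gaps are at least $\delta/m^2$. Its eigenvectors then give the unit directions $\bar a_j=a_j/|a_j|$, up to order and sign.

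The unique element of $\mathcal K$ with quadratic part $(\bar a_j^\top x)^2$ is $(\bar a_j^\top x+b_j/|a_j|)^2-|a_j|^{-2}$. Its coefficients determine $|a_j|$, and matrix inversion recovers $A$.

**Step 3: allow moment error.** By the Davis–Kahan theorem, an eigenspace separated by a gap $\gamma$ moves by $O(\eta/\gamma)$ under a perturbation of norm $\eta$. Every gap used above, and every nonzero singular value of an inverted linear map, is at least inverse polynomial. A matrix $W$ chosen in the estimated space is close to a well-conditioned positive definite element of $\mathcal S$, to which Step 2 applies. Each of the constantly many stages therefore multiplies the error by at most a polynomial. Inverse-polynomial moment accuracy suffices. □

### B.6 Proof of Proposition 4.4: Suppression can be the computational limit

**Step 1: choose a hard problem.** If a randomized polynomial-time algorithm finds the satisfying assignment of every formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$ (Valiant & Vazirani, 1986).

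Encode such a formula as a circuit with two-input gates. For each wire $x$, introduce bits $x,\bar x$ with $x+\bar x=1$. For a gate $G$ with inputs $x,x'$ and output $o$, introduce four bits $\pi_{ab}$ satisfying

$$\sum_{a,b}\pi_{ab}=1,\quad\pi_{10}+\pi_{11}+\bar x=1,\quad\pi_{01}+\pi_{11}+\bar x'=1,\quad\sum_{G(a,b)=1}\pi_{ab}+\bar o=1.$$

Require the final output to equal one. Solutions correspond bijectively to satisfying assignments. We obtain a system $D\zeta=\mathbf 1$ with a unique solution $\zeta\in\{0,1\}^m$, where $D$ is a zero-one matrix with $O(m)$ rows. Let $j$ be the number of ones in $\zeta$.

**Step 2: construct the instance.** Set $d=m+2$. For $(s,s_0)\in\{0,1\}^m\times\{0,1\}$, define

$$x(s,s_0)=\Big(1,\ \ s-\tfrac12\mathbf 1,\ \ s_0-\zeta^\top s+\tfrac j2+\tfrac14\Big).$$

Let $K_+$ contain all these points and let $K_-=-K_+$. Both classes have noise covariance $\operatorname{diag}(1,\sigma^2I_{m+1})$, where $\sigma=1/(12(m+1))$.

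In the positive class, draw $(s,s_0)$ uniformly from the list

$$(0,0),\qquad(0,1),\qquad(e_i,\zeta_i)\ \text{ for }1\le i\le m,\qquad(D_l,0)\ \text{ for each row }D_l,$$

where $e_i$ are the standard basis vectors. Negate the centers for the negative class. On this list, $s_0-\zeta^\top s$ equals $0$, $1$, $0$, and $-1$, respectively. The training distribution can therefore be sampled from $D$ and $j$ without knowing $\zeta$.

Each $K_y$ is a polynomially conditioned affine image of a cube. Steps 1 and 2 of Appendix B.4 give Assumptions 1 and 3 with $r=k=1$. Every vertex of the cube is an affine combination of the first $m+2$ listed points, with coefficients of total absolute value $O(m)$. Each listed point has probability $\Omega(1/m)$. Coverage of affine functions follows with polynomial $B$.

**Step 3: identify the good heads.** Write $w=(w_1,w_2,w_3)\in\mathbb R\times\mathbb R^m\times\mathbb R$. Then

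$$w^\top x(s,s_0)=w_1+(w_2-w_3\zeta)^\top(s-\tfrac12\mathbf 1)+w_3(s_0+\tfrac14).$$

Minimizing over contexts and classes gives

$$\mathrm{WGA}(f)=\Phi\!\left(\frac{w_1-\frac12\|w_2-w_3\zeta\|_1+\min\{w_3/4,\,5w_3/4\}-|b|}{\sqrt{w_1^2+\sigma^2(|w_2|^2+w_3^2)}}\right). \tag{25}$$

With zero intercept, the head $(1,0,0)$ completely suppresses the context and has WGA $\Phi(1)$. The head $(0,\zeta,1)$ has WGA at least $\Phi(3)$.

With probability at least $2/3$, a sample of size $O(m\log m)$ contains every listed point and has noise smaller than $1/4$ in each of its last $m+1$ coordinates. Rounding then reveals the rows of $D$. Exhaustive search finds $\zeta$ and hence the second head. This proves claims 1 and 2.

If $\mathrm{WGA}(f)>\Phi(1)$, the numerator in Eq. (25) exceeds $|w_1|$. It follows that

$$w_3>0,\qquad\|w_2/w_3-\zeta\|_1<\tfrac12,$$

so rounding $w_2/w_3$ recovers $\zeta$. Given a polynomial-time learner contradicting claim 3, run it on simulated data for each guess $j\in\{0,\dots,m\}$, and check each rounded output against $D\zeta=\mathbf 1$. The correct guess yields the solution with probability at least $2/3$. By Step 1, $\mathrm{NP}=\mathrm{RP}$. □
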